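# Nearly optimal convex tests for latent causal structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kela et al. proved that independent latent variables force the observable covariance matrix to split into positive semidefinite components. For observables with prescribed alphabets, this condition can be arbitrarily far from sufficient. We strengthen it in two ways, using the same one- and two-body marginals, and prove converses that keep the alphabets and the one-body marginals fixed. The first strengthening replaces variances by relative entropies. If the observables have at most $D$ outcomes and no two have more than one common parent, then all data that pass this test have an exact causal model once their correlations are reduced by a factor $(\log D)^{1/2+o(1)}$. No convex test achieves a smaller exponent. The second strengthening is a semidefinite program of polynomial size. It achieves the factor $O(d\log D)$ whenever each latent variable has at most $d$ children. For the original test, and for every test that is valid for quantum networks, the corresponding factor is unbounded already for $D=d=2$.

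## I. Introduction

A causal hypothesis with latent variables must be judged by the traces it leaves on the observed variables. The distributions it permits form a non-convex set that is hard to describe, so in practice one relies on necessary conditions. Examples are entropic inequalities [5], Finner's inequality [6], and inflation [7]. Inflation is complete in the limit of infinite order [8], but its linear programs are at least exponentially large in the number of observables.

Kela, von Prillwitz, Åberg, Chaves and Gross [1] found a condition that scales well. Consider a bipartite directed acyclic graph (DAG) whose edges run from independent latent variables $L_1,\dots,L_N$ to observables $O_1,\dots,O_M$. Their main theorem says that any vector $Y$ of local features of the observables satisfies

$$\mathrm{Cov}(Y)=R+\sum_n C_n,\qquad R\ge0,\quad C_n\ge0, \tag{1}$$

with $R$ block diagonal and $C_n$ supported on the children of $L_n$. We call (1) the *covariance test*. It was later extended to quantum networks [2] and related to coherence theory [3]. For scalar features it holds in all no-signalling theories, provided that no two observables have more than one common parent [4]. The outlook of [1] asks how far convex methods can be taken for this problem.

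It is also shown in [1] that every matrix of the form (1) is the covariance matrix of some causal model. However, that model chooses its own alphabets and marginals, so the data that passed the test may still be far from anything the DAG can produce. Here we strengthen (1) until it becomes sufficient up to a controlled amount of noise. We know of no earlier test of polynomial size whose guarantee of this kind is independent of the marginals and of the number of parents per observable.

### A. Main assumptions and results

Each observable has at most $D\ge2$ outcomes, and each latent variable has at most $d\ge2$ children. An observable may have any number of parents. We regard the alphabets as disjoint and write $\mu_a>0$ for the probability of outcome $a$. When one observable is under discussion, $\mu$ denotes its distribution. For outcomes $a,b$ of different observables, put

$$\Gamma_{ab}=\frac{P(a,b)}{\mu_a\mu_b}-1 .$$

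The *data* $(\mu,\Gamma)$ are thus a consistent family of one- and two-body distributions. We take $Y$ to be the vector of indicators of all outcomes, which gives the strongest version of (1) [1]. The off-diagonal blocks of $\mathrm{Cov}(Y)$ then have entries $\mu_a\mu_b\Gamma_{ab}$.

The data are *realizable* if a classical causal model on the DAG has these marginals. Resampling each observable from $\mu$, independently with probability $1-\sqrt v$, turns $(\mu,\Gamma)$ into $(\mu,v\Gamma)$ and preserves realizability.

A *test* is a condition that all realizable data satisfy. It is *convex* if for each $\mu$ the accepted $\Gamma$ form a convex set. It has *loss* at most $\Lambda$ on a class of DAGs if $(\mu,\Gamma/\Lambda)$ is realizable whenever $(\mu,\Gamma)$ is accepted. We prove the following, with universal constants.

1. Every bipartite DAG obeys a convex *relative entropy test* that strengthens (1). Its loss is $O\big(\kappa\sqrt{\log D}\,(\log\log D)^2\big)$. Here $\kappa=1$ if no two observables have more than one common parent, and $\kappa\le d-1$ in general (Propositions 1 and 4).
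2. Every convex test has loss $\Omega\big(\sqrt{\log D/\log\log D}\big)$, already for $d=2$ (Proposition 6).
3. A *refined semidefinite test* of polynomial size has loss $O(d\log D)$ (Propositions 2 and 3).
4. For $d=2$, the covariance test has loss $\Omega(D/\log D)$ even with uniform marginals. With arbitrary marginals its loss is unbounded for $D=2$, as is that of every test valid for quantum networks (Proposition 5).

Several ingredients have precedents. The inequality in section II is the relative entropy form of Shearer's lemma [9]. He, Sandomirskiy and Tamuz [10] use such inequalities as necessary conditions on independent posterior beliefs, and the passage between entropy and variance inequalities is studied in [11]. Our main work is the converse. Its closest relative is the subgaussian comparison theorem [12], which concerns Gaussian variables and loses only a constant. Dividing by the probability that a process has not yet stopped is a device from online rounding [13]. The sequence of posteriors in section IV C is in the spirit of stochastic localization [14].

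### B. Structure of the paper

Section II recalls the entropy inequality, and section III derives the two tests from it. Section IV constructs causal models from accepted data. Section V proves the lower bounds, and section VI lists what remains open.

## II. Decomposition of relative entropies

We write $\mathrm{KL}$ for the relative entropy in natural units, and set

$$h(k)=k\ln k-k+1,\qquad \eta(x)=|x|\ln(1+|x|).$$

Both functions are convex and nonnegative. Moreover, $\eta(x)\le x^2$ and $\eta(x+y)\le2\eta(x)+2\eta(y)$. Elementary calculus gives, for $k\ge0$,

$$\tfrac12\eta(k-1)\le h(k)\le2\eta(k-1),\qquad \min\{(k-1)^2,1\}\le3h(k),\qquad k-2\le h(k), \tag{2}$$

$$k\ln T\le4h(k)\quad\text{whenever } k\ge T\ge2. \tag{3}$$

For a family $(f_a)$ indexed by the outcomes of one observable, and a distribution $\nu$ on these outcomes, we write $f_\nu=\sum_a\nu_af_a$.

**Lemma 1.** *Let $L_1,\dots,L_N$ be independent, and let $O$ be a further variable with distribution $\mu$, all with finitely many values. Put $k^S_a=P(O=a\,|\,L_S)/\mu_a$, where $L_S=(L_n)_{n\in S}$. If each $n$ lies in at most $\kappa$ of the sets $S_1,\dots,S_J$, then every distribution $\nu$ satisfies*

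$$\sum_jE\,h(k_\nu^{S_j})\le\kappa\,\mathrm{KL}(\nu\|\mu).$$

*Proof.* Let $P$ be the law of $(L_1,\dots,L_N)$, and let $Q=\sum_a\nu_aP(\,\cdot\,|O=a)$. The density of the marginal $Q_S$ with respect to $P_S$ is $k^S_\nu$, so $Eh(k_\nu^S)=\mathrm{KL}(Q_S\|P_S)$. Put

$$\delta_n=E_Q\,\mathrm{KL}\big(Q(L_n|L_1,\dots,L_{n-1})\,\big\|\,P(L_n)\big)\ge0.$$

Since $P$ is a product, the chain rule and convexity give $\mathrm{KL}(Q_S\|P_S)\le\sum_{n\in S}\delta_n$. The chain rule and data processing give $\sum_n\delta_n=\mathrm{KL}(Q\|P)\le\mathrm{KL}(\nu\|\mu)$. ∎

## III. Decomposition of the covariance matrix for bipartite DAGs

By [15], a realizable distribution with finitely many outcomes has a model in which the latent variables take finitely many values. We only use such models.

### A. The relative entropy test

A *block system* is a family of sets $B$ of at least two observables each, with these properties:

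- Two observables lie in exactly one common block if they have a common parent, and in none otherwise.
- All pairs within a block $B$ have the same set $S_B$ of common parents.

Its *overlap* $\kappa$ is the maximum, over $m$ and $n$, of the number of blocks $B\ni O_m$ with $n\in S_B$.

On any bipartite DAG, the pairs with a common parent form a block system with $\kappa\le d-1$. If no two observables have more than one common parent, then the sets of children of size at least two form a block system with $\kappa=1$, whatever the value of $d$.

**Proposition 1.** *Fix a block system with overlap $\kappa$, and let $(\mu,\Gamma)$ be realizable. Then for each block $B$ there is a finite probability space $\Omega_B$, with functions $k^B_a\ge0$ indexed by the outcomes of the observables in $B$, such that*

$$E\,k_a^B=1,\qquad k^B_\mu=1\ \text{ for each observable in }B, \tag{4}$$

$$\Gamma_{ab}=\begin{cases}\mathrm{Cov}(k^B_a,k^B_b)&\text{if both observables lie in }B,\\0&\text{if they share no block,}\end{cases} \tag{5}$$

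*and, for every observable $O_m$ and every distribution $\nu$ on its outcomes,*

$$\sum_{B\ni O_m}E\,h(k^B_\nu)\le\kappa\,\mathrm{KL}(\nu\|\mu). \tag{6}$$

*If $\kappa=1$, then conditions (4)–(6) imply (1).*

*Proof.* Take $k_a^B=P(a|L_{S_B})/\mu_a$, which satisfies (4). Two observables are independent given their common parents, which yields (5). Lemma 1 yields (6).

For the last claim, let $C_B$ be the covariance matrix of $(\mu_ak_a^B)_a$. It is supported on the children of any member of $S_B$. By (5), $R=\mathrm{Cov}(Y)-\sum_BC_B$ is block diagonal. Let $f$ be a vector on the outcomes of one observable with $f_\mu=0$, and insert $\nu_a=\mu_a(1+\epsilon f_a)$ into (6). At order $\epsilon^2$ this gives $f^TRf\ge0$. Constant vectors on one alphabet lie in the kernel of $R$, by (4). Hence $R\ge0$. ∎

For $\kappa=1$, the covariance test is therefore the second-order expansion of (6) at the single point $\nu=\mu$. We define the *relative entropy test* as (4)–(6) together with (1). It is convex, since solutions can be mixed by taking weighted disjoint unions of the spaces $\Omega_B$.

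### B. A refined semidefinite test

To obtain a test of polynomial size, we use (6) only for point masses $\nu$, and separate the bounded fluctuations of $k_a$ from its large values.

A *level* of the outcome $a$ is a pair $x=(a,t)$ with an integer $1\le t\le\lceil\log_2(1/\mu_a)\rceil$. We write $x\sim a$ and

$$t_x=t,\qquad w_x=\tfrac12\big(\mu_a+2^{-t}/D\big).$$

For a given pair of observables, $a,x$ will refer to one of them and $b,y$ to the other. All conditions are imposed in both orders, and $0/0=0$.

**Proposition 2.** *Let $(\mu,\Gamma)$ be realizable. Then $\Gamma$ vanishes on pairs without a common parent. For each other pair there are a real matrix $G\ge0$, indexed by the outcomes of both observables, and numbers $\alpha_x\ge0$, $X_{xb}$ and $Q_{xy}=Q_{yx}\ge0$, such that*

$$\Gamma_{ab}=G_{ab}+\sum_{x\sim a}X_{xb}+\sum_{y\sim b}X_{ya}+\sum_{x\sim a,\,y\sim b}Q_{xy}, \tag{7}$$

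$$G_{aa}\le1,\quad \sum_{x\sim a}\alpha_x\le1,\quad |X_{xb}|\le\alpha_x,\quad \sum_x\frac{w_xX_{xb}^2}{\alpha_x}\le G_{bb},\quad \sum_yw_yQ_{xy}\le\alpha_x. \tag{8}$$

*Moreover, for every outcome $a$ of every observable $O_m$,*

$$\sum_{\text{pairs containing }O_m}\Big(G_{aa}+\sum_{x\sim a}t_x\alpha_x\Big)\le6(d-1)\ln\frac1{\mu_a}. \tag{9}$$

*Proof.* Apply Proposition 1 with pairs as blocks. On a given pair put $s_a=k_a-1$, so that $-1\le s_a\le1/\mu_a$. Split $s_a$ into

$$g_a=s_a\,1[s_a\le1],\qquad p_{(a,t)}=s_a\,1[2^{t-1}<s_a\le2^t].$$

Let $G$ be the Gram matrix of all the functions $g$, and let $\alpha_x=Ep_x$, $X_{xb}=E(p_xg_b)$ and $Q_{xy}=E(p_xp_y)$. Then (7) and the first three conditions in (8) are immediate.

At each point of the probability space, at most one level of $a$ has $p_x\neq0$, and $w_xp_x\le\frac12(\mu_ak_a+1/D)$. Hence $\sum_xw_xp_x\le1$. This gives the last condition in (8). Together with $X_{xb}^2\le\alpha_xE(p_xg_b^2)$, it also gives the fourth.

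Finally, (2) and $\ln(1+2^{t-1})\ge t/3$ imply $g_a^2+\sum_{x\sim a}t_xp_x\le6h(k_a)$. Thus (9) follows from (6), with $\nu$ the point mass at $a$. ∎

The *refined semidefinite test* consists of these conditions and (1). Each quotient in (8) can be bounded by an auxiliary variable through a $2\times2$ semidefinite constraint. The conditions added to (1) therefore form a semidefinite program of size polynomial in $M$, $D$ and $\log(1/\min_a\mu_a)$.

## IV. Realizing a given decomposition

The decompositions prescribe how an observable should correlate with each of its blocks. We must find one rule that produces all these correlations at once.

### A. Responses of a single observable

Fix finite probability spaces $\Omega_1,\dots,\Omega_J$, with disjoint union $\Omega$, and a number $0<\theta\le1/2$. The *inputs* $\lambda_1,\dots,\lambda_J$ are independent. With probability $\theta$ the input $\lambda_j$ is a sample from $\Omega_j$, and otherwise it is blank. Functions on $\Omega$ are taken to vanish on blanks. We write

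$$\int f=\sum_jE\,f(\lambda_j),$$

and let $\bar f$ be the function that equals, on each $\Omega_j$, the mean of $f$ over $\Omega_j$. Thus $\int f$ is proportional to $\theta$, while $\bar f$ does not depend on $\theta$.

A *signal* is a family $s=(s_a)$ of functions on $\Omega$. For a strictly positive distribution $\nu$, define the centered signal

$$(\Pi_\nu s)_a=s_a-s_\nu-\bar s_a+\bar s_\nu .$$

A *response* for $s$ is a probability vector $\nu'$, depending on the inputs and possibly on private randomness, such that

$$E\nu'=\nu,\qquad E(\nu'_a|\lambda_j)=\nu_a\big(1+s_a(\lambda_j)\big)\quad\text{for all }a,j.$$

Let $\mathcal F(\nu)$ be the set of signals that have a response. It is convex and contains $0$, so $\Lambda\mathcal F(\nu)+\Lambda'\mathcal F(\nu)=(\Lambda+\Lambda')\mathcal F(\nu)$ for $\Lambda,\Lambda'\ge0$.

Responses combine into causal models as follows. Take a block system and a space $\Omega_B$ for each block. Let one latent variable in $S_B$ carry an independent input $\lambda_B$. Suppose that each observable has a signal $s\in\mathcal F(\mu)$ on the blocks containing it, and let it draw its outcome from the response. Two observables in $B$ share only the input $\lambda_B$. The model therefore has marginals $\mu$ and correlations

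$$\Gamma'_{ab}=\theta\,E_{\Omega_B}(s_as_b), \tag{10}$$

while $\Gamma'$ vanishes on pairs without a common block.

**Lemma 2.** *For each $K\ge1$ there is $c(K)>0$ with the following property. Let $T_a\ge2$ satisfy $\sum_a\nu_aT_a^2\le K$. Let $s=g+p$, where for all $a$*

$$-K\le g_a\le KT_a,\qquad \int\eta(g_a)\le K\ln T_a,$$

$$p_a\ge0,\qquad \int p_a\le K,\qquad p_\nu\le K,\qquad \overline{|g_a|}+\bar p_a\le K .$$

*Then for $0<c\le c(K)$ the signal $c\,\Pi_\nu s$ has a response that depends only on the inputs and satisfies $0<\nu_a'\le(T_a^2+\max p_a)\,\nu_a$.*

*Proof.* Constants $C$ in this proof depend only on $K$. Fix $a$, and put

$$\zeta_j=p_a(\lambda_j)-Ep_a(\lambda_j),\qquad \xi_j=(g_a-\bar g_a-\bar p_a)(\lambda_j)+Ep_a(\lambda_j).$$

Both variables have mean zero, and their sum is $(s_a-\bar s_a)(\lambda_j)$. We build a stopped martingale for each.

*The variables $\xi_j$.* We have $-2K\le\xi_j\le2KT_a$. Moreover,

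$$\int\eta(\bar g_a)\le\int\eta(g_a),\qquad \sum_j\eta\big(Ep_a(\lambda_j)\big)\le\int\eta(\bar p_a)\le K^2 .$$

Hence $\sum_jE\eta(\xi_j)\le C\ln T_a$. By (2) and convexity, there is $\epsilon>0$, depending only on $K$, such that

$$-1\le\epsilon\xi_j\le T_a,\qquad \sum_jEh(1+\epsilon\xi_j)\le\tfrac18\ln T_a .$$

Define

$$Z_0=1,\qquad \tilde Z_j=Z_j\,1[Z_j\le T_a],\qquad Z_j=Z_{j-1}+\frac{\tilde Z_{j-1}}{2E\tilde Z_{j-1}}\,\epsilon\xi_j .$$

We claim that $E\tilde Z_j\ge1/2$ for all $j$. If this holds up to $j-1$, then $Z_j\ge0$, $EZ_j=1$, and

$$Eh(Z_j)-Eh(Z_{j-1})=E\tilde Z_{j-1}\cdot Eh\Big(1+\frac{\epsilon\xi_j}{2E\tilde Z_{j-1}}\Big)\le Eh(1+\epsilon\xi_j).$$

So $Eh(Z_j)\le\frac18\ln T_a$, and (3) gives $E(Z_j-\tilde Z_j)\le1/2$. This proves the claim.

By construction, $0\le Z_J\le T_a(1+T_a)$. Conditioned on $\lambda_j$, every increment other than the $j$th has mean zero. Thus $E(Z_J|\lambda_j)=1+\epsilon\xi_j/2$.

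*The variables $\zeta_j$.* Let $I_j$ indicate that both $\sum_{i<j}p_a(\lambda_i)$ and $\sum_{i<j}p_\nu(\lambda_i)$ are at most $4K$. Markov's inequality gives $EI_j\ge1/2$. The variable $Z_a'=\sum_jI_j\zeta_j/EI_j$ satisfies

$$E(Z'_a|\lambda_j)=\zeta_j,\qquad -2K\le Z_a'\le8K+2\max p_a,\qquad Z'_\nu\le10K.$$

*The response.* Put $F_a=2(Z_J-1)/\epsilon+Z_a'$, with $Z_J$ constructed for the outcome $a$. Then

$$E(F_a|\lambda_j)=(s_a-\bar s_a)(\lambda_j),\qquad -C\le F_a\le C(T_a^2+\max p_a),\qquad |F_\nu|\le C .$$

For all sufficiently small $c$, the vector $\nu_a'=\nu_a\big(1+c(F_a-F_\nu)\big)$ has the stated properties. ∎

### B. Realization of the refined semidefinite decomposition

We use Grothendieck's inequality in Krivine's form [16]. For two finite families of real unit vectors $u_a$ and $v_b$, there are random signs with $E(\varepsilon_a\varepsilon_b')=\frac12\langle u_a,v_b\rangle$. Krivine obtains the factor $\frac2\pi\ln(1+\sqrt2)>\frac12$, which can be lowered by mixing with independent signs.

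**Proposition 3.** *There is a universal $c>0$ such that, on every bipartite DAG, data $(\mu,\Gamma)$ that pass the refined semidefinite test yield realizable data $(\mu,v\Gamma)$ for*

$$v=\frac{c}{d\log_2D}.$$

*Proof.* For each pair with a common parent, we define random numbers $\sigma_a,\sigma_b$ through the following mutually exclusive events. Entries that are not mentioned are zero.

- With probability $2/5$, set $\sigma_a=\sqrt{G_{aa}}\,\varepsilon_a$ and $\sigma_b=\sqrt{G_{bb}}\,\varepsilon'_b$ for all $a,b$. The signs are chosen so that $\sigma_a\sigma_b$ has conditional mean $G_{ab}/2$.
- For each level $x\sim a$, with probability $w_x\alpha_x/5$, set $\sigma_a=1/w_x$, and $\sigma_b=X_{xb}/\alpha_x$ for all $b$. Do the same with the two observables exchanged.
- For each $x\sim a$ and $y\sim b$, with probability $w_xw_yQ_{xy}/5$, set $\sigma_a=1/w_x$ and $\sigma_b=1/w_y$.

By (8), $\sum_{x,y}w_xw_yQ_{xy}\le\sum_xw_x\alpha_x\le1$, so these probabilities sum to at most one. On the remaining event all entries vanish. Equation (7) gives $E(\sigma_a\sigma_b)=\Gamma_{ab}/5$.

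Let $\beta\in\{0,1\}$ be an independent fair bit, and put $s_a=\sigma_a-2\beta E\sigma_a$. Then $Es_a=0$ and $E(s_as_b)=\Gamma_{ab}/5$. This defines the space $\Omega_B$ of the pair. By (8), we can write $s_a=\phi_a+\sum_{x\sim a}\psi_x$, where

$$|\phi_a|\le5,\qquad E\phi_a^2\le10\Big(G_{aa}+\sum_{x\sim a}\alpha_x\Big),\qquad \psi_x\in\{0,1/w_x\},\qquad E\psi_x\le\alpha_x .$$

The functions $\psi_x$ of one observable have disjoint supports.

Choose $\theta=1/(d\log_2D)$ and $T_a=\max\{2,(D\mu_a)^{-1/2}\}$, so that $\sum_a\mu_aT_a^2\le5$. Call the level $x\sim a$ *high* if $1/w_x>T_a$, and *low* otherwise. Let $p_a$ be the sum of the $\psi_x$ over the high levels of $a$, and let $g_a=s_a-p_a$.

Write $\tau=\log_2T_a$ and $\tau'=\min\{\tau,\log_2D\}\ge1$. Since $\log_2(1/\mu_a)\le\log_2D+2\tau$, condition (9) gives

$$\theta\sum_{\text{pairs}}\Big(G_{aa}+\sum_{x\sim a}t_x\alpha_x\Big)\le18\,\tau/\tau' .$$

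Every level satisfies $\log_2(1+1/w_x)\le4t_x\log_2D$. For a high level this implies $\tau\le4t_x\tau'$. For a low level it implies $\log_2(1+1/w_x)\le4t_x\tau'$. Consequently,

$$\int p_a\le72,\qquad \sum_{x\sim a\ \text{low}}\int\eta(\psi_x)\le72\tau,\qquad \int\phi_a^2\le180\tau .$$

Also $-5\le g_a\le5+T_a$, $\ \overline{|g_a|}+\bar p_a\le6$, and $p_\mu\le\max_{a,\,x\sim a}\mu_a/w_x\le2$.

Lemma 2 thus applies with a universal $K$, and $c(K)\Pi_\mu s\in\mathcal F(\mu)$ for every observable. The rows and columns of each block of $\Gamma$ have zero $\mu$-average, so applying $\Pi_\mu$ does not change $E(s_as_b)$. By (10), the correlations $\theta c(K)^2\Gamma/5$ are realizable. ∎

### C. Realization of the relative entropy decomposition

Using (6) for all $\nu$ replaces $\log D$ by nearly its square root.

**Proposition 4.** *There is a universal $c>0$ such that, for $D\ge3$, data $(\mu,\Gamma)$ that satisfy (4)–(6) yield realizable data $(\mu,v\Gamma)$ for*

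$$v=\frac{c}{\kappa\sqrt{\ln D}\,(\ln\ln D)^2}.$$

Binary observables are included, since $D$ is only an upper bound on the alphabet size.

For the proof, let $W\ge2$ be the least power of two with $W^2\ge\ln D$, and put $\theta=1/(100\kappa W)$. Fix an observable, with one input for each block containing it. The functions $k_a^B$ form a signal $k\ge0$ with $\bar k_a=1$, $k_\mu=1$, and

$$\int h(k_\nu)\le\frac{\mathrm{KL}(\nu\|\mu)}{100W}\quad\text{for all }\nu. \tag{11}$$

We shall produce $k$ up to a remainder, and halve the size of the remainder $\log_2W$ times. The halving step changes the distribution of the outcome, so the induction must cover all distributions that are not much larger than $\mu$.

Let $r\in\{1,2,4,\dots,W\}$. A pair $(\nu,A)$ of a distribution and a set $A\subseteq\Omega$ is *$r$-admissible* if

$$0<\nu\le e^{4rW}\mu,\qquad k_\nu\le2\ \text{ on }A .$$

A signal is *$r$-small on $A$* if it equals $g+p$, where $g$ and $p$ vanish outside $A$ and

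$$|g_a|\le1,\qquad 0\le p_a\le\min\{k_a,e^W\},\qquad \int g_a^2\le r,\qquad \int p_a\le2r .$$

An outcome is *rare* if $\mu_a<e^{-10W^2}$, and *common* otherwise. The next lemma disposes of large values and of exceptional outcomes.

**Lemma 3.** *Let $(\nu,A)$ be $r$-admissible. Let $z=g+u$, where $g$ and $u$ vanish outside $A$, $|g_a|\le1$, and $0\le u_a\le(k_a-2)_+$. Suppose that $\int g_a^2$ is at most $r$ for common $a$, and at most $\ln(1/\mu_a)$ for rare $a$. Suppose also that the numbers $\rho_a=\int u_a$ satisfy*

$$\sum_{a\ \mathrm{common},\ \rho_a>2r}\nu_a\,e^{W\rho_a}\le1. \tag{12}$$

*Then there is an $r$-small signal $s$ on $A$ with $\Pi_\nu(z-s)\in C_0\mathcal F(\nu)$, where $C_0$ is universal.*

*Proof.* Let $u_a^+$ be the part of $u_a$ where $k_a$ exceeds a threshold, and let $u_a^-=u_a-u_a^+$. The threshold is $e^W$ for common $a$, and $\mu_a^{-1/4}$ for rare $a$. Equation (3) and the point-mass case of (11) give $\int u_a^+\le1$. Moreover, $u_\nu^+\le k_\nu1_A\le2$.

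We write $z=s+g'+u^+$ according to three cases.

- If $a$ is common and $\rho_a\le2r$, take $s_a=g_a+u_a^-$, $g_a'=0$ and $T_a=2$.
- If $a$ is common and $\rho_a>2r$, take $s_a=g_a$, $g_a'=u_a^-$ and $T_a=e^{W\rho_a/2}\ge e^W$. Then $\int\eta(g_a')\le W\rho_a=2\ln T_a$.
- If $a$ is rare, take $s_a=0$, $g_a'=g_a+u_a^-$ and $T_a=\mu_a^{-1/4}$. Then $\int\eta(g_a')\le2\int g_a^2+4\int h(k_a)\le12\ln T_a$.

The signal $s$ is $r$-small on $A$. In each case $-1\le g_a'\le T_a$ and $\overline{|g_a'|}+\overline{u_a^+}\le2$. Finally,

$$\sum_a\nu_aT_a^2\le4+1+e^{4W^2}\sum_{a\ \mathrm{rare}}\sqrt{\mu_a}\le5+De^{-W^2}\le6 .$$

Lemma 2 applies to $g'+u^+$ with $K=12$. ∎

**Lemma 4.** *Let $C_1=C_0+1/c(4)$, and define $\Lambda_W=C_1$ and $\Lambda_r=(\Lambda_{2r}+C_1)/(1-\theta)$. For each $r$-admissible pair $(\nu,A)$ there is an $r$-small signal $s$ on $A$ such that*

$$\Pi_\nu(k1_A-s)\in\Lambda_r\,\mathcal F(\nu).$$

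*Proof.* We use downward induction on $r$. For $r=W$, take

$$g_a=(\min\{k_a,2\}-1)1_A,\qquad u_a=(k_a-2)_+1_A .$$

By (2) and (11), both $\int g_a^2$ and $\int u_a$ are at most $3\ln(1/\mu_a)/(100W)$. So Lemma 3 applies, and the sum in (12) is empty. Since $g+u=(k-1)1_A$ and $\Pi_\nu1_A=0$, the claim follows.

Now let $r<W$, and assume the claim for $2r$.

*Step 1: reading the inputs in rounds.* Assign each input, independently and uniformly, to one of the rounds $t=1,\dots,2r$. In round $t$ we read the non-blank inputs assigned to it. The *history* records only which inputs were read in each earlier round, and their values.

Let $U_t$ be the union of the spaces $\Omega_j$ whose inputs are unread before round $t$. Each input is unread at that time with probability

$$q_t=1-(t-1)\theta/(2r).$$

Given the history, the unread inputs are read in round $t$ independently, each with probability $\theta_t=\theta/(2rq_t)\le\theta/r$. Thus round $t$ is itself an instance of section IV A, with $U_t$ and $\theta_t$ in place of $\Omega$ and $\theta$.

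We construct history-dependent distributions $0<\nu^t\le e^{2W(t-1)}\nu$, starting from $\nu^1=\nu$. Given $\nu^t$, put

$$H_t=\{k_{\nu^t}>2\},\qquad A_t=(A\cap U_t)\setminus H_t .$$

Since $\nu^t\le e^{8rW}\mu$, the pair $(\nu^t,A_t)$ is $2r$-admissible. The induction hypothesis gives a $2r$-small signal $s^t$ on $A_t$ with

$$f^t:=\Pi_{\nu^t}(k1_{A_t}-s^t)\in\Lambda_{2r}\mathcal F(\nu^t).$$

With $\theta_t$ in place of $\theta$, the signal $s^t$ satisfies the hypotheses of Lemma 2 for $T_a=2$ and $K=4$. Put $c=c(4)$, and let $\nu^{t+1}$ be the resulting response, in round $t$, for the signal $cq_t\Pi_{\nu^t}s^t$. Then $0<\nu^{t+1}\le(4+e^W)\nu^t\le e^{2W}\nu^t$, as required.

*Step 2: two responses.* The sequence $\nu^t$ is a martingale. Signals vanish on blanks, so conditioning on one input remaining unread in round $t$ does not change the conditional mean of $\nu^{t+1}$. At every point of $\Omega$, therefore,

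$$E(\nu^t\,1_{U_t})=q_t\,\nu,\qquad 1\le t\le2r+1. \tag{13}$$

Let $\gamma=\frac1{2r}\sum_{t=1}^{2r}q_t\ge1-\theta$. For history-dependent signals $y^t$, define

$$\langle y^t\rangle_a=\frac1{2r\gamma}\sum_{t=1}^{2r}E\Big(\frac{\nu_a^t}{\nu_a}\,1_{U_t}\,y_a^t\Big).$$

By (13), this is a convex combination at each point of $\Omega$. Its weights are constant on each $\Omega_j$.

The final vector $\nu^{2r+1}$ is our first response. Given that $\lambda_j$ is blank, its mean is $\nu$, by (13). For $\omega\in\Omega_j$, we sum over the round in which $\lambda_j$ is read and obtain

$$E(\nu_a^{2r+1}|\lambda_j=\omega)=\sum_{t=1}^{2r}\frac1{2rq_t}E\Big(1_{U_t}(\omega)\,\nu_a^t\,\big[1+cq_t(\Pi_{\nu^t}s^t)_a(\omega)\big]\Big).$$

This shows that $c\gamma\langle\Pi_{\nu^t}s^t\rangle\in\mathcal F(\nu)$.

For the second response, run the rounds on a private independent copy of the inputs, and stop before a uniformly random round $t$. Then apply a response for $f^t/\Lambda_{2r}$ to the true inputs. Since $f^t$ vanishes outside $U_t$, this shows that $\gamma\langle f^t\rangle\in\Lambda_{2r}\mathcal F(\nu)$. Adding the two statements gives

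$$\big\langle\Pi_{\nu^t}(k1_{A_t})\big\rangle\in\frac{\Lambda_{2r}+1/c}{\gamma}\,\mathcal F(\nu). \tag{14}$$

*Step 3: identifying the remainder.* Let $g_a^t$ equal $k_{\nu^t}-1$ outside $H_t$, and $\min\{k_a,2\}-1$ on $H_t$. Put

$$g=1_A\langle g^t\rangle,\qquad u=1_A\big\langle(k-2)_+1_{H_t}\big\rangle,\qquad z=g+u .$$

Checking separately on and outside $H_t$, we find

$$\big\langle(k-k_{\nu^t})1_{A_t}\big\rangle=(k-1)1_A-z .$$

The left side has zero $\nu$-average, and $\langle\cdot\rangle$ commutes with taking means over the $\Omega_j$. Hence the signal in (14) equals $\Pi_\nu(k1_A-z)$.

*Step 4: bounding the remainder.* We check the hypotheses of Lemma 3 for $z$. The pointwise bounds hold because $\langle\cdot\rangle$ is a convex combination. Since $\mathrm{KL}(\nu^t\|\mu)\le8rW$, equations (2) and (11) give

$$\int\min\{(k_{\nu^t}-1)^2,1\}\le r/4 .$$

Thus $\int(g_a^t)^2\le r/4$ and $\int1_{H_t}\le r/4$ for every history. Jensen's inequality and $\gamma\ge1/2$ yield $\int g_a^2\le r$ for all $a$. For rare $a$ this is also at most $\ln(1/\mu_a)$.

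For (12), we use the Gibbs variational formula, followed by (11) and $k-h(k)\le2$:

$$\ln\sum_a\mu_a\exp\Big(100W\!\int k_a1_{H_t}\Big)=\max_\pi\Big(100W\!\int k_\pi1_{H_t}-\mathrm{KL}(\pi\|\mu)\Big)\le200W\!\int1_{H_t}\le50rW .$$

We have $\rho_a\le2\cdot\frac1{2r}\sum_tE\big((\nu_a^t/\nu_a)\int k_a1_{H_t}\big)$. Since $E\nu^t=\nu$ and $\nu^t\le e^{8rW}\mu$, Jensen's inequality gives

$$\sum_a\nu_ae^{50W\rho_a}\le\frac1{2r}\sum_tE\sum_a\nu_a^t\exp\Big(100W\!\int k_a1_{H_t}\Big)\le e^{58rW}.$$

If $\rho_a>2r$, then $W\rho_a\le50W\rho_a-98rW$. This proves (12).

Lemma 3 now gives an $r$-small signal $s$ on $A$ with $\Pi_\nu(z-s)\in C_0\mathcal F(\nu)$. Adding (14) completes the induction. ∎

*Proof of Proposition 4.* The pair $(\mu,\Omega)$ is $1$-admissible, and $\Pi_\mu k=k-1$. Lemma 4 leaves a $1$-small remainder, to which Lemma 2 applies with $T_a=2$ and $K=4$. Hence

$$k-1\in\Lambda\,\mathcal F(\mu),\qquad \Lambda=\Lambda_1+1/c(4).$$

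Since $\theta\log_2W\le1/100$, the recursion gives $\Lambda=O(\log W)$. The same $\Lambda$ works for every observable. By (5) and (10), the correlations $\theta\Gamma/\Lambda^2$ are realizable. Substituting $W=O(\sqrt{\ln D})$ finishes the proof. ∎

## V. Comparison with other tests

All examples in this section have $d=2$. We describe the DAG by a graph on the observables, with one latent variable for each edge.

### A. Covariance tests, entropic tests, and quantum networks

Equations (7) and (8) imply

$$-\Gamma_{ab}\le\tfrac12(G_{aa}+G_{bb})+\sum_{x\sim a}\alpha_x+\sum_{y\sim b}\alpha_y .$$

Choose one outcome $a_m$ for each observable, and sum over pairs. By (9), all data accepted by the refined semidefinite test satisfy

$$\sum_{m<m'}\big(-\Gamma_{a_ma_{m'}}\big)_+\le6(d-1)\sum_m\ln\frac1{\mu_{a_m}}. \tag{15}$$

**Proposition 5.** *On the family of complete graphs, the following hold.*

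*(i) The covariance test has loss at least $(D-1)/(12\ln D)$, even for uniform marginals.*

*(ii) Every test that depends only on one- and two-body Shannon entropies has unbounded loss for $D=2$.*

*(iii) Every test that accepts all data from quantum networks has unbounded loss for $D=2$.*

Part (iii) applies to the covariance test [2]. Its example also satisfies Finner's inequality [6] and all non-fanout inflation constraints [7], since these hold in quantum networks with bipartite sources. On the same graphs, both of our tests have bounded loss for $D=2$.

*Proof.* (i) Let $M=D$, and let the outcomes form a uniformly random permutation of $\{1,\dots,D\}$. Let $Q$ be the projector onto the orthogonal complement of the constant vector in $\mathbb R^D$. The diagonal blocks of $\mathrm{Cov}(Y)$ are $Q/D$, and the other blocks are $-Q/(D(D-1))$. Thus (1) holds with $R=0$ and the component

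$$\frac1{D(D-1)}\begin{pmatrix}Q&-Q\\-Q&Q\end{pmatrix}$$

on each edge. On equal symbols $\Gamma=-1$. If $(\mu,v\Gamma)$ is realizable, then (15) gives $v\le12\ln D/(D-1)$.

(ii) Consider two bits, each equal to one with probability $1/M$. For bounded $\Gamma_{11}$, their mutual information is $M^{-2}\big(h(1+\Gamma_{11})+o(1)\big)$.

Take $M$ such bits with $\Gamma_{11}=-1/2$ on all pairs. These data arise by adding noise to the distribution with a single one in a uniformly random position. By (15), realizability of $(\mu,v\Gamma)$ requires $v\le24\ln M/(M-1)$.

For comparison, put independent, identically distributed bits on the edges, and let each observable be the logical OR of its parents. Choose the bias so that $\mu_1=1/M$. Then $\Gamma_{11}\to1$ as $M\to\infty$. Since $h(1/2)<h(2)$, for large $M$ a suitably noisy version of this model has exactly the same one- and two-body entropies as the first data. The test must therefore accept those data.

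(iii) Let $n=M-1\ge3$ and $u=1/(1+n^{-2})$. Each edge carries the state $\sqrt u\,\big(|00\rangle-n^{-1}|11\rangle\big)$. Each party measures its $n$ qubits, and outcome $1$ corresponds to the projector onto

$$\frac1{\sqrt{1+n^2}}\Big(|0\cdots0\rangle+\sqrt n\sum_{j=1}^n|1_j\rangle\Big).$$

Here $|1_j\rangle$ has a single one, in position $j$. Every qubit has reduced state $u\,\mathrm{diag}(1,n^{-2})$, so

$$\mu_1=\frac{2u^n}{1+n^2}\ge\frac1{n^2}.$$

Averaging the projector over all but one of the qubits leaves the operator

$$F=\frac{u^{n-1}}{1+n^2}\begin{pmatrix}2-1/n&\sqrt n\\ \sqrt n&n\end{pmatrix}.$$

For any two parties, $P(1,1)=u\big(F_{00}^2-2n^{-1}F_{01}^2+n^{-2}F_{11}^2\big)$. Hence

$$1+\Gamma_{11}=\tfrac14(1+n^{-2})(1-n^{-1})(3-n^{-1})\le\tfrac34 .$$

By (15), classical realizability of $(\mu,v\Gamma)$ requires $v\le96\ln n/n$, which tends to zero. ∎

### B. A limit for all convex tests

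**Proposition 6.** *Let $p$ be prime and $D=p^{16p^2}$. On the complete bipartite graph $K_{p^2,p^2}$, every convex test has loss at least $p/6$, even for uniform marginals. Consequently, for all large $D$, every convex test has loss $\Omega\big(\sqrt{\log D/\log\log D}\big)$ on DAGs with $d=2$.*

*Proof.* Index each side of the graph by $\mathbb F_p^2$. To the edge between $u$ and $u'$, assign the line in $\mathbb F_p^2$ whose slope and intercept are the coordinates of $u+u'$. Each observable then sees every non-vertical line on exactly one edge. An outcome is an array $\mathbb F_p^2\to\{1,\dots,q\}$, with $q=p^{16}$.

For a fixed slope, let each edge with that slope carry a uniform string indexed by its line. Each observable assembles these strings into an array. This gives $p$ models with uniform marginals, and a convex test accepts their average $(\mu,\Gamma)$.

Suppose that some model realizes $(\mu,v\Gamma)$. On every edge, the two arrays then agree along the line of that edge with probability at least $v/p$.

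For an edge $j$, let $\mathcal L_j$ be the list of strings that have probability at least $p^{-2}$ at its left end, conditioned on $L_j$. The list has at most $p^2$ entries. Say that an observable *hits* $j$ if its array, restricted to the line of $j$, lies in $\mathcal L_j$. The two ends are independent given $L_j$, so they agree on a string outside the list with probability at most $p^{-2}$. Hence both ends hit $j$ with probability at least $v/p-p^{-2}$.

Next consider two edges at one observable with different slopes. Their lines cross at one point. Let $\pi_i$ and $\pi_i'$ be the probabilities that the respective lists contain a string with symbol $i$ at that point. Both families sum to at most $p^2$. The lists are independent and the observed symbol is uniform, so the probability of hitting both edges is at most

$$\sum_i\min\{1/q,\pi_i\pi_i'\}\le q^{-1/2}\sum_i\sqrt{\pi_i\pi_i'}\le p^{-6}.$$

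There are at most $p^4/2$ such pairs of edges. An observable therefore hits two different slopes with probability at most $p^{-2}/2$.

Let $\sigma_m$ be the first slope, in a fixed order, that $O_m$ hits, or $0$ if it hits none. It is a function of $O_m$ and its parents. For an edge $j$ at $m$, put $f_{mj}=P(\sigma_m=\text{slope of }j\,|\,L_j)$. If $j$ has ends $m$ and $m'$, we have shown that

$$\frac vp-\frac2{p^2}\le E(f_{mj}f_{m'j})\le\Big(\frac{\|f_{mj}\|_2+\|f_{m'j}\|_2}2\Big)^2. \tag{16}$$

Over the $p^2$ edges at $m$, the means $Ef_{mj}$ average to $1/p$. For edges of one fixed slope, the centered functions $f_{mj}-Ef_{mj}$ are projections of a single indicator onto mutually orthogonal subspaces. Their variances thus sum to at most the probability that $\sigma_m$ equals this slope. Summing over slopes gives $\sum_j\mathrm{Var}f_{mj}\le1$.

Since $\|f_{mj}\|_2\le Ef_{mj}+\sqrt{\mathrm{Var}f_{mj}}$, these norms average to at most $2/p$. On some edge the right side of (16) is therefore at most $4/p^2$, and $v\le6/p$. The statement for general $D$ follows from Bertrand's postulate. ∎

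## VI. Summary and outlook

The covariance decomposition of [1] can be strengthened, without using further data, to conditions that are also sufficient up to a controlled loss. On DAGs in which no two observables have more than one common parent, Propositions 4 and 6 place the smallest loss of any convex test between

$$c\,\sqrt{\frac{\log D}{\log\log D}}\qquad\text{and}\qquad C\sqrt{\log D}\,(\log\log D)^2 .$$

On every bipartite DAG, a semidefinite program of polynomial size achieves the loss $O(d\log D)$.

The converses reproduce one- and two-body marginals, and make no claim about higher ones. The constants are not optimized. The gains we prove occur in networks where observables have many parents, and we claim no numerical improvement for the triangle.

Three questions remain open. We do not know whether a polynomial-time test can attain the exponent $1/2$, or whether the dependence on $\kappa$ is necessary. By Proposition 5, quantum networks violate the new classical conditions by an unbounded factor, so a test with a comparable converse for them would need different constraints.

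## References

[1] A. Kela, K. von Prillwitz, J. Åberg, R. Chaves, and D. Gross, Semidefinite tests for latent causal structures, IEEE Trans. Inf. Theory **66**, 339 (2020); arXiv:1701.00652.

[2] J. Åberg, R. Nery, C. Duarte, and R. Chaves, Semidefinite tests for quantum network topologies, Phys. Rev. Lett. **125**, 110505 (2020).

[3] T. Kraft, C. Spee, X.-D. Yu, and O. Gühne, Characterizing quantum networks: insights from coherence theory, arXiv:2006.06693.

[4] S. Beigi and M.-O. Renou, Covariance decomposition as a universal limit on correlations in networks, arXiv:2103.14840.

[5] M. Weilenmann and R. Colbeck, Analysing causal structures with entropy, Proc. R. Soc. A **473**, 20170483 (2017).

[6] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner, Limits on correlations in networks for quantum and no-signaling resources, Phys. Rev. Lett. **123**, 070403 (2019).

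[7] E. Wolfe, R. W. Spekkens, and T. Fritz, The inflation technique for causal inference with latent variables, J. Causal Inference **7** (2019); arXiv:1609.00672.

[8] M. Navascués and E. Wolfe, The inflation technique completely solves the causal compatibility problem, J. Causal Inference **8**, 70 (2020).

[9] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, Some intersection theorems for ordered sets and graphs, J. Combin. Theory A **43**, 23 (1986).

[10] K. He, F. Sandomirskiy, and O. Tamuz, Private private information, arXiv:2112.14356.

[11] S. Beigi and A. Gohari, Φ-entropic measures of correlation, arXiv:1611.01335.

[12] R. van Handel, On the subgaussian comparison theorem, arXiv:2512.18588.

[13] S. Alaei, Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers, SIAM J. Comput. **43**, 930 (2014).

[14] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. **23**, 532 (2013).

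[15] D. Rosset, N. Gisin, and E. Wolfe, Universal bound on the cardinality of local hidden variables in networks, Quantum Inf. Comput. **18**, 910 (2018).

[16] J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sphères, Adv. Math. **31**, 16 (1979).
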